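# How Long Does Low-Cost Control Last? Sharp Regret and Inference Bounds for Linear Bandits on $L^p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güçlü and Bose (2024) argue that low regret with poor inference on the unit $L^p$ ball is a passing illusion. We determine how long it lasts. For every $p\in(1,\infty)$, dimension $n$ and horizon $T$, we find the minimax regret over a box around any parameter with nonzero entries, up to universal constants. This yields an explicit threshold $T_\star$. Below it, an order-optimal policy can have a singular design matrix. Beyond a constant multiple of it, every order-optimal policy has inference quality $\Omega(\sqrt T)$. In the plane, $T_\star$ can be linear in $p$ or exponential in $1/(p-1)$. We also prove that exploration confined near the optimal action, such as vanishing tangential perturbation, loses a factor of order $\sqrt p$ for $p>2$ and an unbounded factor for $p<2$. Finally, we find the global minimax regret for every $p<2$, $n$ and $T$. For large $T$, it has order $n^{1/2+1/q}\sqrt{T\min\{q,\log n\}}$, where $q=p/(p-1)$.

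## 1 Introduction

In a linear bandit, a learner picks actions $a_t$ from a known set and observes $Y_t=\theta^\top a_t+\varepsilon_t$, where $\theta$ is unknown. Our action set is $\mathcal A^p=\{a\in\mathbb R^n:\|a\|_p\le1\}$, with $n\ge2$ and $1<p<\infty$. The best mean reward is $\|\theta\|_q$, where $1/p+1/q=1$, so the regret is
$$\mathscr R_\theta(T):=\sum_{t=1}^T r_\theta(a_t),\qquad r_\theta(a):=\|\theta\|_q-\theta^\top a .$$
For a policy $\pi$ and a parameter set $\Theta$, write $R^\pi(\Theta):=\sup_{\theta\in\Theta}\mathbb E^\pi_\theta[\mathscr R_\theta(T)]$ and $R^\star(\Theta):=\inf_\pi R^\pi(\Theta)$. Inference quality is the smallest eigenvalue of $\mathbb E[V_T]$, where $V_T:=\sum_{t\le T}a_ta_t^\top$ is the design matrix.

Güçlü and Bose (2024) study action sets that are sublevel sets of strongly convex functions. Their algorithm, TRAiL, adds vanishing tangential perturbations to the greedy action and has regret $O(\sqrt T\log T)$. They prove an $\Omega(\sqrt T)$ lower bound and argue that, asymptotically and on average over a prior,
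$$\text{regret}\times\text{inference quality}\gtrsim T.\tag{1}$$
Experiments of Banerjee et al. (2023) on $\mathcal A^{10}$ appear to contradict (1). Güçlü and Bose explain this as a temporary *illusion of low-cost control*. They do not determine when it ends, or how the optimal regret depends on $n$, $p$ and $\theta$.

The closest sharp result is that of Zhang et al. (2025), who find the local and global minimax regret on ellipsoids, including $\mathcal A^2$. Wang (2026) and Gopalan (2026) attain regret $O(n\sqrt T)$ on every compact action set. Banerjee and Gopalan (2023) state a lower bound of this order for $L^p$ balls. Our results show that such a dependence on $n$ cannot hold for any fixed $p<2$.

For $p\le2$, rates of order $\sqrt{nT}$ up to logarithms are known under adversarial losses (Bubeck et al., 2018) and under parameter noise (Ezer et al., 2026). Neither model includes additive noise, which we show to be polynomially harder. The recent work on regret and inference in linear bandits by Ma et al. (2026) and Güçlü et al. (2026) treats the Euclidean ball and sphere. To our knowledge, neither the finite-time local rate for $p\ne2$ nor the global rate for $1<p<2$ was known.

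### 1.1 Summary of Contributions

- *Local Regret:* We give matching finite-time bounds for every $p$, with constants independent of $n$, $p$, $T$ and the parameter.
- *The Lifetime of the Illusion:* We locate the horizon at which inference becomes necessary, and prove a finite-time form of (1) beyond it.
- *The Limit of Tangential Exploration:* Policies that explore only near the optimum pay $\Omega(n\sqrt T)$, which can be far from optimal.
- *Global Regret:* We find the minimax regret over $\|\theta\|_q\le1$ for all $p<2$ and all horizons.

### 1.2 Paper Organization

Section 2 gives the assumptions and algorithms, and Section 3 collects the results. Section 4 develops the geometry of $\mathcal A^p$. Sections 5 and 6 prove the upper and lower bounds on regret. Section 7 treats inference, and Section 8 concludes.

## 2 The Algorithms

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ hides only such constants. For $\theta\ne0$, the *weights* $w_i(\theta):=|\theta_i|^q/\|\theta\|_q^q$ sum to one. The optimal action is $a_i^\star(\theta)=\operatorname{sgn}(\theta_i)\,w_i(\theta)^{1/p}$.

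**Assumption 1 (Noise Process).** The $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2 (Parameter Space).** The parameter set is either $\Theta^{\rm all}:=\{\theta:\|\theta\|_q\le1\}$ or
$$\Theta^{\rm box}:=\{\theta(u):\|u\|_\infty\le\delta\},\qquad \theta_i(u):=\bar\theta_i(1+u_i/q),$$
where $0<\delta\le1/2$, $\bar\theta_1\ge\dots\ge\bar\theta_n>0$ and $B:=\|\bar\theta\|_q\le1$.

By symmetry, the signs and ordering of $\bar\theta$ lose no generality. Write $w_i:=w_i(\bar\theta)$ and $\bar a:=a^\star(\bar\theta)$. Since $(1+u_i/q)^q\in[1/2,\sqrt e]$, every $\theta\in\Theta^{\rm box}$ satisfies
$$\frac{\theta_i}{\bar\theta_i},\ \frac{\|\theta\|_q}{B}\in[\tfrac12,\tfrac32],\qquad \frac{w_i(\theta)}{w_i},\ \frac{a_i^\star(\theta)}{\bar a_i}\in(\tfrac14,4).\tag{2}$$
Define
$$L_i:=\frac{B\delta^2w_i}{pq},\qquad 
\kappa(w):=\begin{cases}1/(p-1),&p\ge2,\\ w^{1-2/q}\min\{q,\log(e/w)\},&p<2,\end{cases}\qquad \kappa_i:=\kappa(w_i).$$
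We will see that ignoring coordinate $i$ costs about $TL_i$, while learning it costs about $\sqrt{T\kappa_i}$. Accordingly, set
$$\Lambda_i:=\min\{L_i,\sqrt{\kappa_i/T}\},\qquad d_i:=\delta\sqrt{\Lambda_i/L_i}\quad(i\ge2),\qquad d_1:=\min_{i\ge2}d_i .$$
Coordinate $i$ is *active* if $d_i<\delta$. The first algorithm estimates each active $u_i$ to accuracy about $d_i$. All policies are cut off at time $T$.

> **Algorithm 1 (for $\Theta^{\rm box}$).** Start with $\hat u=0$. To *record* an estimate $\hat\theta_i$, set $\hat u_i$ to $q(\hat\theta_i/\bar\theta_i-1)$, clipped to $[-\delta,\delta]$.
>
> - If $p<2$: for each active $i$ in turn, play $e_i$ for $N_i=\lceil q^2/(\bar\theta_id_i)^2\rceil$ rounds and record the mean reward. Then play $a^\star(\theta(\hat u))$.
> - If $p\ge2$: let $N_i=\lceil q^2/(Bw_id_i)^2\rceil$ for active $i$. In round $t$, play $a^\star(\theta(\hat u))$ after multiplying each active coordinate with $N_i\ge t$ by an independent uniform sign. After round $N_i$, record $\hat\theta_i=N_i^{-1}\sum_{t\le N_i}Y_t/a_{t,i}$.

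For $\Theta^{\rm all}$ and $p<2$, put
$$\nu:=n^{1/q},\qquad \ell:=\min\{q,\log(en)\},\qquad K:=\nu^2\ell,\qquad x:=q\sqrt{nK/T}.$$
The next routine spends a regret budget of about $M$ on each coordinate in a set $S$, and then commits.

> **Algorithm 2 (inputs $\emptyset\ne S\subseteq\{1,\dots,n\}$ and $M\ge1$).** For $i\in S$, keep a count $N_i$ and two running means $\mu_i,\hat\theta_i$, all initially zero. A *visit* to $i$ plays $s_ie_i$ twice, where $s_i=1$ if $\mu_i\ge0$ and $s_i=-1$ otherwise. It multiplies both rewards by $s_i$, averages the first into $\mu_i$ and the second into $\hat\theta_i$, and increments $N_i$.
>
> 1. Visit each $i\in S$ once.
> 2. While $z:=\max_{i\in S}\big(|\mu_i|+\frac M{N_i}\big)$ exceeds $\big\|\big(|\mu_i|+\frac{M}{4\nu N_i}\big)_{i\in S}\big\|_q$, visit a maximizing $i$.
> 3. Play $a^\star(\hat\theta)$ forever, with $\hat\theta_i=0$ outside $S$.

At short horizons, it is better to run this routine on a random subset and let it compete with the single coordinates.

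> **Algorithm 3 (for $\Theta^{\rm all}$ and $p<2$).** Let $f=\min\{1,x^{-2}\}$, $M=\sqrt{KT/(fn)}$ and $M_0=\sqrt{T/n}$. Put each coordinate in $S$ independently with probability $f$.
>
> The *sub-policies* are the $2n$ constant policies $\pm e_i$, each with budget $M_0$, and, if $S\neq\emptyset$, Algorithm 2 with budget $10|S|M$. Each sees only its own rewards. Call each for one round. Thereafter, call the one with the largest index
> $$\frac{\text{its total reward}+\text{its budget}}{\text{its number of calls}}.$$

Exploration along the axes for $p\le2$ appears in Bubeck et al. (2018). Bonuses inversely proportional to the number of plays appear in Simchi-Levi et al. (2022), and subsampling is a standard device for many-armed bandits (Wang et al., 2008).

## 3 Theoretical Results

- Theorems 4 and 7 give, for all $p$, $n$, $T$, $\bar\theta$ and $\delta$,
$$R^\star(\Theta^{\rm box})\asymp\Phi:=\sum_{i=2}^n\min\{TL_i,\sqrt{T\kappa_i}\}.\tag{3}$$

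- Theorem 10 shows that order-optimal control with zero inference quality is possible up to the horizon
$$T_\star:=\Big(\frac1{L_n}\sum_{i=2}^n\sqrt{\kappa_i}\Big)^2,\tag{4}$$
and impossible beyond a constant multiple of it.

- Corollary 8 shows that policies confined near $\bar a$ must pay as though every $\kappa_i$ were $1$.

- Theorems 5 and 9 give, for all $p<2$, $n$ and $T$,
$$R^\star(\Theta^{\rm all})\asymp\Psi:=\min\Big\{T,\ \sqrt{nT}+\frac Tq\log\Big(1+q\sqrt{\frac{nK}T}\Big)\Big\}.\tag{5}$$
For $T\ge q^2nK$, this has order $n^{1/2+1/q}\sqrt{T\ell}$. In particular, for $q\ge\log(en)$ the rate is eventually $\sqrt{nT\log n}$, however close $p$ is to $1$. At $p=1$, it is the multi-armed rate $\sqrt{nT}$.

## 4 Geometric Properties of the Action Set

Lemma 1 records the regularity of $\kappa$. Lemma 2 bounds the cost of moving one coordinate of the action, and Lemma 3 bounds the cost of misestimating the parameter. Let $H(w):=(q-1)w^{1-2/q}$. We often use
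$$(p-1)(q-1)=1,\qquad \frac{p-1}{p^2}=\frac{q-1}{q^2}=\frac1{pq}.$$

**Lemma 1.** *On $(0,1]$, $w\kappa(w)$ is nondecreasing, $\kappa(w)/w$ is nonincreasing, and $\kappa\le4$. Changing $w$ by a factor of at most $k$ changes $\kappa(w)$ and $H(w)$ by a factor of at most $k$.*

*Proof.* The monotonicity claims follow from the definition, because $w\log(e/w)$ is increasing. The bound is clear for $q\le4$. For $q>4$, we have $\kappa(w)\le\sqrt w\log(e/w)\le2$. The last claim follows from the monotonicity and from $|1-2/q|\le1$. ∎

Define $D_w(b):=|b|^p/p-w^{1/q}b+w/q$. This function is convex, has minimum value zero at $b_0=w^{1/p}$, and has second derivative $(p-1)|b|^{p-2}$. For $\theta$ with positive entries and $a\in\mathcal A^p$, summing over coordinates gives
$$r_\theta(a)\ge\|\theta\|_q\sum_iD_{w_i(\theta)}(a_i).\tag{6}$$

**Lemma 2.** *Let $w\in(0,1]$ and $|b|\le1$.*

*(a) $D_w(b)\ge c\,\dfrac{\kappa(w)}{H(w)}(b-b_0)^2$.*

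*(b) If $b>0$ and $b^p/w\in[1/4,4]$, then $D_w(b)\ge\dfrac{(b-b_0)^2}{8H(w)}$.*

*(c) If $p<2$ and $\theta_i>0$, then $r_\theta(e_i)\le\|\theta\|_q\,\kappa(w_i(\theta))/H(w_i(\theta))$.*

*Proof.* On the interval in (b), we have $D_w''(b)=(p-1)(b^p)^{1-2/p}\ge1/(4H(w))$. This proves (b).

For (a) with $p\ge2$, write $b=b_0y$. Since $(|y|^p-1)/p$ is nondecreasing in $p$,
$$D_w(b)=w\Big[\frac{|y|^p-1}p-y+1\Big]\ge\frac w2(y-1)^2=\frac{\kappa(w)}{2H(w)}(b-b_0)^2 .$$

Now let $p<2$. Then $\kappa(w)/H(w)=\min\{p,(p-1)\log(e/w)\}$. The derivative $D_w'$ is absolutely continuous, and $|(1-s)b_0+sb|\le b_0+s$ for $s\in[0,1]$. Taylor's formula therefore gives, for $b\ne b_0$,
$$\begin{aligned}\frac{D_w(b)}{(b-b_0)^2}&\ge\frac{p-1}2\int_0^{1/2}(b_0+s)^{p-2}ds\\&\ge\frac14\Big[1-\Big(1+\frac1{2b_0}\Big)^{1-p}\Big]\ge\frac18\min\Big\{1,(p-1)\log\Big(1+\frac1{2b_0}\Big)\Big\}.\end{aligned}$$
As $b_0\le\sqrt w$, the logarithm is at least $c\log(e/w)$. This proves (a).

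Part (c) follows from $r_\theta(e_i)=\|\theta\|_q(1-w_i(\theta)^{1/q})$ and $1-w^{1/q}\le\min\{1,q^{-1}\log(1/w)\}$. ∎

Comparing (a) with (b) explains $\kappa$: it is the discount on information obtained by moving far from the optimal action.

Let $h(\theta):=\|\theta\|_q$, so that $\nabla h=a^\star$. For $\theta$ with positive entries, differentiation gives
$$\begin{aligned}v^\top\nabla^2h(\theta)v&=\frac{\sum_iH(w_i(\theta))v_i^2-(q-1)(v^\top a^\star(\theta))^2}{h(\theta)}\\&=(q-1)h(\theta)\operatorname{Var}_{I\sim w(\theta)}(v_I/\theta_I).\end{aligned}\tag{7}$$

**Lemma 3.** *If $\|u\|_\infty,\|\hat u\|_\infty\le\delta$, then*
$$r_{\theta(u)}\big(a^\star(\theta(\hat u))\big)\le\frac{CB}{pq}\sum_{i=1}^n\min\{w_i,1-w_i\}\,(\hat u_i-u_i)^2 .$$

*Proof.* Let $v=\theta(u)-\theta(\hat u)$. The left side equals $h(\theta(u))-h(\theta(\hat u))-\nabla h(\theta(\hat u))^\top v$. This is $\frac12v^\top\nabla^2h(\vartheta)v$ for some $\vartheta\in\Theta^{\rm box}$.

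By (2), $y_i:=v_i/\vartheta_i$ satisfies $|y_i|\le2|\hat u_i-u_i|/q$. If $w_1\le1/2$, bound the variance in (7) by $4\sum_iw_iy_i^2$. Otherwise, bound it by $4\sum_{i\ge2}w_i(y_i-y_1)^2$. ∎

## 5 Regret Analysis

**Theorem 4.** *Algorithm 1 satisfies $R^\pi(\Theta^{\rm box})\le C\Phi$.*

*Proof.* Let $E_i:=pq\kappa_i/(Bw_id_i^2)$. For $i\ge2$, we have $Bw_id_i^2/(pq)=\Lambda_i$, so $E_i=T\Lambda_i$ when $i$ is active. If coordinate 1 is active, choose $j\ge2$ with $d_j=d_1$. Then $j$ is active, and $E_1\le E_j$ by Lemma 1. Using also $(1-w_1)d_1^2\le\sum_{i\ge2}w_id_i^2$, we obtain
$$\sum_{i\text{ active}}E_i\le2\Phi,\qquad \frac{TB}{pq}\sum_{i=1}^n\min\{w_i,1-w_i\}d_i^2\le2\Phi.\tag{8}$$
An inactive coordinate has $|\hat u_i-u_i|\le\delta=d_i$. The quantities rounded up in the definition of $N_i$ exceed $1$, so rounding at most doubles them.

Let $p<2$. Each recorded estimate has $\mathbb E(\hat u_i-u_i)^2\le d_i^2$. By Lemma 2(c), Lemma 1 and (2), exploring coordinate $i$ costs at most $CN_iB\kappa_i/H(w_i)\le CE_i$. Lemma 3 and (8) finish this case.

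Let $p\ge2$. For active $i$ and $t\le N_i$, the variable $Y_t/a_{t,i}$ has conditional mean $\theta_i$ given the past, because of the random sign. By (2), its conditional second moment is at most $C/\bar a_i^2$. Since $\bar\theta_i\bar a_i=Bw_i$, the recorded estimate has $\mathbb E(\hat u_i-u_i)^2\le Cd_i^2$.

Before that estimate is recorded, coordinate $i$ contributes at most $CBw_i$ per round to the bound of Lemma 3. Its random sign costs at most $2\theta_ia_i^\star(\theta(\hat u))\le CBw_i$ more. These costs total at most $CN_iBw_i\le CE_i$, as $pq\kappa_i=q^2$. Lemma 3 and (8) again finish the proof. ∎

**Theorem 5.** *For $p<2$, Algorithm 3 satisfies $R^\pi(\Theta^{\rm all})\le C\Psi$.*

We first show that the regret of Algorithm 2 stays below a line whose random slope has small mean. A guarantee of this form can be passed through the index rule without losing a logarithm.

For a standard Gaussian random walk $W$ and $m>0$, let $\zeta_m(W):=\sup_{t\ge1}(|W(t)|-m)_+/t$. The maximal inequality for the martingales $\exp(\pm2yW(t)-2y^2t)$ gives $\mathbb P\{\zeta_m>y\}\le2e^{-2my}$. Integrating this tail yields
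$$(\mathbb E\zeta_m^s)^{1/s}\le s/m\qquad(s\ge1).\tag{9}$$

**Lemma 6.** *Let $\|\theta\|_q\le1$ and $B_S:=\|(\theta_i)_{i\in S}\|_q$. There is a random variable $X'\ge0$ with $\mathbb EX'\le CK/M$ such that Algorithm 2 satisfies*
$$\sum_{s\le t}(B_S-\theta^\top a_s)\le9|S|M+X't\qquad\text{for all }t .$$

*Proof.* Restrict all vectors to $S$. By symmetry of the noise, the observations averaged into $\mu_i$ and $\hat\theta_i$ can be drawn in advance as independent streams of $\mathcal N(\theta_i,1)$ variables. Let $W_i$ be the centered partial sums of the first stream. Set $\zeta_i:=\zeta_{M/(4\nu)}(W_i)$ and $X:=\|\zeta\|_q$. After the initial visits,
$$|\mu_i-\theta_i|\le\frac M{4\nu N_i}+\zeta_i.\tag{10}$$
Since $1\le\ell\le q$ and $n^{1/\ell}\le e\nu$, inequality (9) gives $\mathbb EX\le\mathbb E\|\zeta\|_\ell\le4eK/M$.

*Step 1: the cost of the loop.* While the loop runs, (10) implies $z>B_S-X$. The visited coordinate has $|\mu_i|=z-M/N_i$, so
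$$B_S-s_i\theta_i\le\frac{5M}{4N_i}+2X,$$
where $N_i$ counts the earlier visits. Apply this at the last loop visit up to time $t$ that uses a given signed vector $\pm e_i$. The loop has then played that vector at most $2N_i$ times, including the current visit. Its total cost is thus at most $5M/2$, plus $2X$ per play. The initial visits cost at most $4|S|$. Hence all visits up to time $t$ cost at most $9|S|M+2Xt$.

*Step 2: the counts at exit.* From $M/N_i\le z-|\mu_i|$ and (10), we get
$$M/N_i\le\tfrac43(z-|\theta_i|+\zeta_i).$$
Using (10) again,
$$|\mu_i|+\frac M{4\nu N_i}\le\Big(1-\frac2{3\nu}\Big)|\theta_i|+\frac{2z}{3\nu}+\frac53\zeta_i .$$
At exit, the $q$-norm of the left side is at least $z$. The all-ones vector has $q$-norm at most $\nu$, so $z\le(3-2/\nu)B_S+5X$. Since $1-1/\nu\le\ell/q$, it follows that
$$\sigma_i^2:=\frac1{N_i}\le\frac8M\Big(B_S-|\theta_i|+\frac{B_S\ell}q+X\Big).\tag{11}$$

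*Step 3: the committed action.* Condition on the first streams, and suppose that the loop ends. Then $\hat\theta_i=\theta_i+\sigma_iZ_i$ with $Z$ standard Gaussian. Put
$$\hat a:=a^\star(\hat\theta),\qquad \hat B:=\|\hat\theta\|_q,\qquad b_i:=|\hat\theta_i|/\hat B,\qquad \rho:=B_S-\theta^\top\hat a\in[0,2B_S].$$
We claim that the conditional mean $\bar\rho:=\mathbb E\rho$ is at most $CK/M+2X$. This is clear if $B_S\le X$, so assume $B_S>X$.

We have $(\hat\theta-\theta)^\top\hat a=\hat B-B_S+\rho$, and Jensen's inequality gives $\mathbb E\hat B\ge B_S$. The function $\frac12\|\cdot\|_q^2$ has a Lipschitz gradient, equal to $\hat B\hat a$ at $\hat\theta$. Its $i$th diagonal second derivative there is
$$(q-1)b_i^{q-2}-(q-2)b_i^{2q-2}\le qb_i^{q-2}.$$
Gaussian integration by parts, as in the analysis of perturbed leaders (Abernethy et al., 2014), gives
$$q\sum_i\sigma_i^2\,\mathbb Eb_i^{q-2}\ge\mathbb E[\hat B(\hat B-B_S+\rho)]\ge\mathbb E[(\hat B-B_S)^2+\hat B\rho]\ge\frac{B_S\bar\rho}2.\tag{12}$$
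The last step uses $(\hat B-B_S)^2+\hat B\rho\ge B_S\rho-\rho^2/4$.

If $\ell=q$, then $\sigma_i^2\le24B_S/M$ by (11), and $\sum_ib_i^{q-2}\le\nu^2$ by Hölder's inequality. So (12) gives $\bar\rho\le48K/M$.

Otherwise $\ell=\log(en)<q$, and $\|\hat a\|_1\le\nu\le1+2\ell/q\le3$. Hence $\sum_i|\hat a_i|(B_S-|\theta_i|)\le\rho+2B_S\ell/q$. With $G:=\bar\rho+X+B_S\ell/q$, inequality (11) gives
$$\mathbb E\sum_i|\hat a_i|\sigma_i^2\le CG/M .$$
We use this twice. First, Cauchy–Schwarz and $\mathbb E\|Z\|_\infty^2\le C\ell$ give
$$\bar\rho\le\mathbb E[(\hat\theta-\theta)^\top\hat a]\le\mathbb E\Big[\|Z\|_\infty\sum_i|\hat a_i|\sigma_i\Big]\le C\sqrt{\ell G/M}.\tag{13}$$
Second, $|\hat a_i|=b_i^{q-1}$ implies $b_i^{q-2}\le e^2|\hat a_i|+e^{4-2q}$. Since $ne^{-2q}\le1/q$ and $\sigma_i^2\le24B_S/M$, inequality (12) gives
$$B_S\bar\rho\le CqG/M.\tag{14}$$
If $B_S\ell/q\ge\bar\rho+X$, then (14) yields $\bar\rho\le C\ell/M$. If not, (13) yields $\bar\rho^2\le C\ell(\bar\rho+X)/M$, so $\bar\rho\le X+C\ell/M$. This proves the claim.

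Take $X':=2X+\rho$, with $\rho:=0$ if the loop never ends. ∎

*Proof of Theorem 5.* Regret never exceeds $2T$, so we may assume $T\ge3n$. Fix $S$. Let $W$ be the noise walk seen by Algorithm 2, and let $W^0$ be that of the best constant sub-policy. By Lemma 6, the largest index is always at least
$$z_*:=\max\{\|\theta\|_\infty,B_S\}-X'-\zeta_M(W)-\zeta_{M_0}(W^0).$$
If $S$ is empty, the terms belonging to Algorithm 2 are omitted.

Consider a sub-policy that is called $k$ times in total. If $k\ge2$, its index was the largest at its last call. So its first $k-1$ rewards sum to at least $(k-1)z_*$ minus its budget, and this also holds for $k=1$. Its last reward has mean at least $-1\ge z_*-2$. There are at most $3n$ sub-policies. Applying Cauchy–Schwarz to the noise in their last calls, we find
$$\sum_{t\le T}Y_t\ge Tz_*-2nM_0-10|S|M-6n-\Big(3n\sum_{t\le T}\varepsilon_t^2\Big)^{1/2}.$$
Taking expectations, including over $S$, gives
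$$\mathbb E\mathscr R_\theta(T)\le C\Big(\sqrt{nT}+fnM+\frac{TK}M\Big)+T\,\mathbb E\big[\|\theta\|_q-\max\{\|\theta\|_\infty,B_S\}\big].\tag{15}$$
Here $fnM=TK/M=(T/q)\min\{1,x\}\le C(T/q)\log(1+x)$.

The last term in (15) vanishes if $x\le1$ or $\theta=0$. Otherwise, let $\omega:=\max_iw_i(\theta)$ and $w_S:=\sum_{i\in S}w_i(\theta)$. The expression in square brackets is at most $q^{-1}\log(1/\max\{\omega,w_S\})$. The variable $w_S$ has mean $f$ and variance at most $f\omega$, so $\mathbb P\{w_S<f/2\}\le4\omega/f$. Therefore
$$\mathbb E\log\frac1{\max\{\omega,w_S\}}\le\log\frac2f+\min\Big\{1,\frac{4\omega}f\Big\}\log\frac1\omega\le2\log\frac4f+1\le C\log(1+x).$$
Substituting in (15) completes the proof. ∎

## 6 Lower Bounds on Regret

Fix a policy, and let $P_\theta$ be the law of the history. We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15):
$$\mathrm{KL}(P_\theta\|P_{\theta+v})=\tfrac12\mathbb E_\theta[v^\top V_Tv],\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}.\tag{16}$$
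The first bound is an Assouad argument with alternatives of equal norm, as in Zhang et al. (2025). We move weight within pairs of coordinates, and charge the information about each pair to its own share of the regret.

**Theorem 7.** *$R^\star(\Theta^{\rm box})\ge c\Phi$.*

*Proof.* Let $\mathcal I$ be either the even or the odd indices in $\{2,\dots,n\}$, chosen so that $T\sum_{i\in\mathcal I}\Lambda_i\ge\Phi/2$. The pairs $\{i-1,i\}$ with $i\in\mathcal I$ are disjoint. For $\xi\in\{0,1\}^{\mathcal I}$, obtain $w^\xi$ from $w$ by moving weight $\xi_id_iw_i/2$ from $i$ to $i-1$, for each $i\in\mathcal I$. Set $\theta^\xi_j:=B(w^\xi_j)^{1/q}$.

Each $\theta^\xi$ has norm $B$. It lies in $\Theta^{\rm box}$, because $|(1+s)^\alpha-1|\le2\alpha|s|$ for $|s|\le1/4$ and $\alpha\in(0,1)$. Define
$$g_i^\xi(a):=B\sum_{j\in\{i-1,i\}}D_{w_j^\xi}(a_j),\qquad R_i(\xi):=\mathbb E_{\theta^\xi}\sum_{t\le T}g_i^\xi(a_t).$$
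By (6), the expected regret at $\theta^\xi$ is at least $\sum_{i\in\mathcal I}R_i(\xi)$. Let $\xi$ and $\xi'$ differ only in that $\xi_i=0$ and $\xi_i'=1$. By averaging over the hypercube, it suffices to prove
$$R_i(\xi)+R_i(\xi')\ge cT\Lambda_i.\tag{17}$$
We may assume $R_i(\xi)\le T\Lambda_i$.

Put $v:=\theta^{\xi'}-\theta^\xi$, $b:=a^\star(\theta^\xi)$ and $b':=a^\star(\theta^{\xi'})$. Both $v$ and $b'-b$ are supported on the pair, where
$$|v_j|\le\frac{Bw_j^{1/q}}q\cdot\frac{d_iw_i}{w_j},\qquad |b_j'-b_j|\le\frac{w_j^{1/p}}p\cdot\frac{d_iw_i}{w_j}.$$
The two parameters have equal norms, so $v^\top b\le0\le v^\top b'$. Hence $|v^\top b|\le v^\top(b'-b)\le2\Lambda_i$.

On the pair, Lemma 1 gives $w_j\kappa_j\ge w_i\kappa_i$, and thus $H(w_j)v_j^2/(B\kappa_j)\le\Lambda_i/\kappa_i$. Cauchy–Schwarz and Lemma 2(a) now yield
$$\big(v^\top(a-b)\big)^2\le C\,\frac{\Lambda_i}{\kappa_i}\,g_i^\xi(a)\qquad\text{for all }a\in\mathcal A^p.\tag{18}$$
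Since $T\Lambda_i^2\le\kappa_i\le4$, we conclude that
$$\mathrm{KL}(P_{\theta^\xi}\|P_{\theta^{\xi'}})\le4T\Lambda_i^2+C\Lambda_iR_i(\xi)/\kappa_i\le C.$$

Next, $b_i-b_i'\ge w_i^{1/p}d_i/(2p)$. The function $D_{w_i^\xi}+D_{w_i^{\xi'}}$ attains its minimum in $[b_i',b_i]$, where Lemma 2(b) applies to both terms. For every action $a$, it follows that
$$g_i^\xi(a)+g_i^{\xi'}(a)\ge cB(b_i-b_i')^2/H(w_i)\ge c\Lambda_i .$$
The left side of (17) is therefore at least $cT\Lambda_i(1-\mathrm{TV})$, and (16) finishes the proof. ∎

Let $\mathcal U:=\{a\in\mathcal A^p:a_i>0\text{ and }a_i^p/w_i\in[1/4,4]\text{ for all }i\}$. By (2), this is a neighborhood in $\mathcal A^p$ of the optimal action of every parameter in the box. Vanishing perturbations of a converging greedy action, as in TRAiL, are designed to stay in such a set.

**Corollary 8.** *Fix $n$, $p$ and the box. Suppose the policies $\pi_T$ play outside $\mathcal U$ in $o(\sqrt T)$ rounds in expectation, uniformly over $\Theta^{\rm box}$. Then*
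$$\liminf_{T\to\infty}R^{\pi_T}(\Theta^{\rm box})/\sqrt T\ge c(n-1).$$

*Proof.* Repeat the last proof with every $\kappa_i$ replaced by $1$, so that $\Lambda_i=T^{-1/2}$ for large $T$. For $a\in\mathcal U$, Lemma 2(b) gives (18). Each round outside $\mathcal U$ adds at most $\|v\|_q^2=O(T^{-1/2})$ to the divergence. These rounds add $o(1)$ in total. ∎

By (3), the optimal coefficient of $\sqrt T$ has order $\sum_{i\ge2}\sqrt{\kappa_i}$. For $p\ge2$, this equals $(n-1)/\sqrt{p-1}$. For $p<2$, it has order $n^{1/2+1/q}\sqrt\ell$ at equal weights, and tends to zero as $w_1\to1$. No tuning of perturbations within $\mathcal U$ closes these gaps. Lattimore and Szepesvári (2017) identified a similar need for clearly suboptimal actions with finitely many arms.

**Theorem 9.** *For $p<2$, $R^\star(\Theta^{\rm all})\ge c\Psi$.*

*Proof.* Let $y:=\min\{q,\log(1+x)\}$. It suffices to prove the two lower bounds $c\min\{T,\sqrt{nT}\}$ and $cTy/q$.

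*Step 1: one good coordinate.* Since $\|a_t\|_2\le1$, some $i$ has $\mathbb E_0\sum_ta_{t,i}^2\le T/n$. Take $\theta=\epsilon e_i$ with $\epsilon=\frac16\min\{1,\sqrt{n/T}\}$. By (16), $\mathrm{TV}(P_0,P_\theta)\le1/12$. Hence
$$\mathbb E_\theta\Big[\frac1T\sum_ta_{t,i}\Big]\le n^{-1/2}+\frac16<\frac78,$$
and the regret at $\theta$ is at least $\epsilon T/8$.

*Step 2: bounded $y$.* Apply Theorem 7 with $w_i=1/n$ and $B=\delta=1/2$. This box lies in $\Theta^{\rm all}$, and $\kappa_i=K/n$. We obtain the lower bound $c(T/q)\min\{1,x\}$. It suffices whenever $y$ is below a universal constant $C_0$.

*Step 3: large $y$.* Let $y\ge C_0$, with $C_0\ge4$ sufficiently large. Put $\beta:=1/(2\nu)$, and draw $\theta_i=\beta(1+y\xi_i/q)$ with independent uniform signs $\xi_i$. Then $\theta\in\Theta^{\rm all}$. Expectations below include this prior. We may assume that the expected regret is at most $Ty/q$.

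By Cantelli's inequality, more than $n/8$ signs are positive with probability at least $9/17$. On that event,
$$2\|\theta\|_q\ge8^{-1/q}(1+y/q)\ge1+(y-5)/q.$$
In all cases $2\|\theta\|_q\ge1-y/q$. Thus
$$2\,\mathbb E\|\theta\|_q\ge1+(y/17-5)/q.\tag{19}$$

We next bound what the policy learns. Let $\theta^0=\beta(1,\dots,1)$. Since $q\ge4$, we have $\|a^\star(\theta^0)\|_2^2=n^{2/q-1}\le2/\ell$. Lemma 2(a) and (6) then give
$$\|a\|_2^2\le C\big(q\,r_{\theta^0}(a)+1\big)/\ell .$$
Also, $r_{\theta^0}(a)\le r_\theta(a)+2\|\theta-\theta^0\|_q=r_\theta(a)+y/q$. Therefore $\mathbb E\sum_t\|a_t\|_2^2\le CTy/\ell$.

Let $m_i$ be the posterior mean of $\xi_i$ after $T$ rounds. Revealing the other signs can only increase $\mathbb Em_i^2$. Given those signs, let $P$ and $Q$ be the two possible laws of the history. The second moment of the posterior mean is then
$$\frac12\int\frac{(dP-dQ)^2}{dP+dQ}\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}.$$
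Averaging over the signs and using (16), we get
$$\frac1n\sum_i\mathbb Em_i^2\le\frac{2\beta^2y^2}{nq^2}\,\mathbb E\sum_t\|a_t\|_2^2\le\frac{Cy^3}{x^2}\le e^{-y}.$$
The last step holds for large $C_0$, because $x\ge e^y-1$.

Finally, $\mathbb Em_i=0$ and $(1+ym_i/q)^q\le e^{ym_i}\le1+ym_i+e^ym_i^2$. The posterior mean $\tilde\theta$ of $\theta$ therefore satisfies $\mathbb E\|\tilde\theta\|_q^q\le2n\beta^q$. In every round,
$$2\,\mathbb E[\theta^\top a_t]=2\,\mathbb E[\tilde\theta^\top a_t]\le2^{1/q}\le1+1/q.$$
Comparing with (19), the regret per round is at least $(y/17-6)/(2q)\ge cy/q$. ∎

## 7 The Lifetime of Low-Cost Control

With the optimal regret known, we can decide when it can be attained without inference. Recall $T_\star$ from (4). Part (b) below refines the two-point argument of Banerjee et al. (2023).

**Theorem 10.**

*(a) If $T\le T_\star$, some policy with $R^\pi(\Theta^{\rm box})\le CR^\star(\Theta^{\rm box})$ plays only in a fixed hyperplane through the origin. In particular, $\lambda_{\min}(\mathbb E_\theta[V_T])=0$ for all $\theta$.*

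*(b) There is a universal $c_1>0$ such that every policy with $R:=R^\pi(\Theta^{\rm box})\le c_1TL_n$ satisfies*
$$R\cdot\mathbb E_{\bar\theta}[V_T]\succeq\frac{cT}B\operatorname{diag}\big(H(w_1),\dots,H(w_n)\big).\tag{20}$$
*In particular, if $R\le\Gamma R^\star(\Theta^{\rm box})$ and $T\ge C\Gamma^2T_\star$, then*
$$\lambda_{\min}(\mathbb E_{\bar\theta}[V_T])\ge\frac{c\min_iH(w_i)}{\Gamma B\sum_{i\ge2}\sqrt{\kappa_i}}\sqrt T .$$

*Proof.* (a) We tie the last two coordinates together. Let
$$\tilde w:=w_{n-1}+w_n,\qquad \tilde e:=\tilde w^{-1/p}(\bar a_{n-1}e_{n-1}+\bar a_ne_n).$$
In the basis $e_1,\dots,e_{n-2},\tilde e$, the section of $\mathcal A^p$ by their span is the unit $L^p$ ball of dimension $n-1$. Moreover, $\theta(u)^\top\tilde e=B\tilde w^{1/q}(1+\tilde u/q)$, where $\tilde u$ is a weighted average of $u_{n-1}$ and $u_n$. The restricted problem is thus a box problem with the same $B$ and $\delta$, and with weights $w_1,\dots,w_{n-2},\tilde w$.

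After sorting, the $i$th of these weights lies in $[w_i,2w_i]$. By Lemma 1 and Theorem 4, Algorithm 1 has regret at most $C\Phi$ against the best action in the section. For $n=2$, simply play $\bar a$.

Let $u'$ be $u$ with $u_n$ replaced by $u_{n-1}$. The action $a^\star(\theta(u'))$ lies in the section, and by Lemma 3 it loses at most $CL_n$ per round. The total regret is therefore at most $C(\Phi+TL_n)$.

It remains to see that $TL_n\le\Phi$. This is clear if some minimum in (3) equals $TL_i$. Otherwise, $\Phi=L_n\sqrt{TT_\star}\ge TL_n$. Theorem 7 completes the proof of (a).

(b) Let $A\ge1$ be a large universal constant, and set $c_1=A^{-2}$. By Theorem 7, $R\ge c\min\{TL_n,\sqrt{T\kappa_n}\}$. For large $A$, the hypothesis forces the minimum to be its second term. Hence $R^2\ge cT\kappa_n\ge R\kappa_n/L_n$, and Lemma 1 gives $R\ge pq\kappa(1)/B\ge(q-1)/B$. Since also $(q-1)L_n\le B$, we have
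$$\frac{q-1}B\le R,\qquad \frac{q-1}B\cdot\frac{A^2R}T\le1.\tag{21}$$

Take any $v$ with $Q:=B^{-1}\sum_iH(w_i)v_i^2=AR/T$. By homogeneity, (20) follows once we show that $\mathbb E_{\bar\theta}[v^\top V_Tv]\ge1/100$. Suppose otherwise.

Writing $v_i=\bar\theta_iu_i/q$, we have $Q=\frac B{pq}\sum_iw_iu_i^2\le L_n$. So $\|u\|_\infty\le\delta$ and $\bar\theta+v\in\Theta^{\rm box}$. By (16), $\mathrm{TV}(P_{\bar\theta},P_{\bar\theta+v})\le1/20$. By Markov's inequality, the average action $a=T^{-1}\sum_ta_t$ satisfies
$$r_{\bar\theta}(a)\le4R/T,\qquad r_{\bar\theta+v}(a)\le4R/T,\qquad |v^\top a|\le T^{-1/2}$$
with $P_{\bar\theta}$-probability at least $1-\frac14-(\frac14+\frac1{20})-\frac1{100}>0$.

Let $F(s):=h(\bar\theta+sv)$. The existence of such an action $a$ implies
$$F(0)+F(1)-2F(\tfrac12)\le8R/T,\qquad |F(1)-F(0)|\le T^{-1/2}+4R/T.$$
The first inequality gives an $s_0\in[0,1]$ with $F''(s_0)\le32R/T$. By (2) and (7), $0\le F''\le CQ$ on $[0,1]$. The second inequality then gives $|F'(s_0)|\le T^{-1/2}+CQ$. Using (7) at $s_0$, and then (21),
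$$cQ\le F''(s_0)+\frac{2(q-1)}BF'(s_0)^2\le\frac{32R}T+\frac{C(q-1)}B\Big(\frac1T+Q^2\Big)\le\frac{CR}T .$$
These constants do not depend on $A$, so this contradicts $Q=AR/T$ for large $A$.

The last claim follows from (20), because Theorem 4 gives $R\le C\Gamma\sqrt T\sum_{i\ge2}\sqrt{\kappa_i}=C\Gamma L_n\sqrt{TT_\star}$. ∎

Three cases illustrate the threshold.

- Take $n=2$, $p\ge2$ and $\bar\theta\propto(1,1)$, the geometry examined by Güçlü and Bose. Then $T_\star\asymp p/(B^2\delta^4)$. For $T\ge CT_\star$, order-optimal policies have $R\cdot\lambda_{\min}(\mathbb E_{\bar\theta}[V_T])\asymp T/(pB)$. The lower bound is (20). The upper bound follows from $R\asymp\sqrt{T/p}$ and $\lambda_{\min}(V_T)\le\sum_t\|a_t-\bar a\|_2^2\le C\mathscr R_{\bar\theta}(T)/B$. So the exponent in (1) does return, but a discount of $1/p$ is permanent.

- Take $n=2$, $p<2$ and $\bar\theta\propto(1,\frac12)$. Then $w_2\asymp2^{-q}$ and $\kappa_2\asymp q2^{-q}$, so $T_\star\asymp q^32^q/(B^2\delta^4)$. The illusion lasts for a time exponential in $1/(p-1)$.

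- Take $p\ge2$ and any $n$. The optimal regret already has its final order $n\sqrt{T/p}$ once $T\ge T_\star/(n-1)^2$. Zero inference quality remains possible for a further factor $(n-1)^2$ in the horizon.

## 8 Conclusions and Future Work

We found the local minimax regret on every $L^p$ ball with $1<p<\infty$, and the global minimax regret for $1<p<2$, at all horizons and up to universal constants. The local formula determines when inference becomes necessary. It also shows that tangential exploration, although it can attain the right power of $T$, can miss the right dependence on the geometry by an arbitrarily large factor.

Our results assume Gaussian noise and mean rewards at most of the order of the noise level. Algorithm 1 is told the box, as the definition of local minimax regret permits, and we have not determined the finite-time cost of adapting to an unknown box. Theorem 10 concerns the class of all order-optimal policies. The length of the transient for a particular algorithm, such as Thompson sampling, is a separate question.
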